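\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ps}{\mathcal P}
\newcommand{\Cs}{\mathcal C}
\newcommand{\Ks}{\mathcal K}
\newcommand{\As}{\mathcal A}
\newcommand{\Rs}{\mathcal R}
\newcommand{\Rr}{\mathfrak R}
\newcommand{\hel}{\mathfrak H}
\newcommand{\nn}{\mathfrak n}
\DeclareMathOperator{\ord}{ord}

\title{On empirical Bayes denoising when every observation\\ has its own unknown noise variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the denoising of $n$ vectors in $\R^d$ from one Gaussian observation each, when the noise variances are unknown and vary arbitrarily within a fixed interval. The target is the best separable estimator. We determine when it can be learned. For spherical noise and $d\ge2$, it can be learned whenever the means lie on an unknown set of dimension below $d-1$, and we give a covering number condition that is necessary and sufficient. When the means take $k$ values, the minimax risk is $n^{-1+o(1)}$ if and only if $k\le d$. For larger $k$ it is polynomial with an exponent of order $1/k$, which in the plane lies between $1/(k-\frac12)$ and $1/(k-1)$. For separated clusters the rate is $n^{-1+o(1)}$ for every $k$. The estimator does not need to know $k$. In contrast, in one dimension, or for unknown covariance matrices in any dimension, three clusters already rule out consistency. In that model the non-vanishing error term of Saha and Guntuboyina for the nonparametric maximum likelihood estimator has the optimal order under mild heteroscedasticity.
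\end{abstract}

\section{Introduction}

This paper concerns the estimation of $\theta_1,\dots,\theta_n\in\R^d$ from independent observations
\begin{equation}\label{model}
X_i\sim N(\theta_i,t_iI_d),\qquad i=1,\dots,n,
\end{equation}
where the variances $t_1,\dots,t_n$ are also unknown. There are no replicates and no standard errors. The pairs $(\theta_i,t_i)$ are deterministic points of
\[
\Theta:=\{\theta\in\R^d:|\theta|\le R\}\times[1,\sigma^2],
\]
where $|\cdot|$ is the Euclidean norm and $R>0$, $\sigma>1$ and $d$ are fixed. The variances may depend on the means in any way.

Let $\Ps$ be the set of probability measures on $\Theta$ and let $\phi_t$ be the $N(0,tI_d)$ density. For a signed measure $\nu$, put
\[
f_\nu(x):=\int\phi_t(x-\theta)\,d\nu(\theta,t),\qquad
q_\nu(x):=\int\theta\,\phi_t(x-\theta)\,d\nu(\theta,t).
\]
The posterior mean under $\mu\in\Ps$ is $T_\mu:=q_\mu/f_\mu$. We call the support $S(\mu)$ of the $\theta$-marginal of $\mu$ its set of \emph{centers}. Let $\bar\mu_n$ be the empirical measure of the pairs $(\theta_i,t_i)$. Among the separable estimators $T(X_1),\dots,T(X_n)$, the smallest mean squared error is attained by the \emph{Oracle Bayes} estimator $\hat\theta_i^*:=T_{\bar\mu_n}(X_i)$ \cite[Lemma C.2]{SG}. Following Robbins \cite{Rob}, we wish to imitate this estimator. We use the risk of \cite{SG},
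\[
\Rr_n(\tilde\theta,\hat\theta^*):=\E\,\frac1n\sum_{i=1}^n|\tilde\theta_i-\hat\theta_i^*|^2 .
\]
For $\Cs\subseteq\Ps$, let $\Rs_n(\Cs)$ be the minimax value of this risk over the configurations with $\bar\mu_n\in\Cs$.

When all $t_i$ equal one, Tweedie's formula expresses the oracle through the marginal density, and one can plug in the nonparametric maximum likelihood estimator (NPMLE) of that density \cite{JZ}. Saha and Guntuboyina \cite{SG} proved that the resulting risk is $k/n$ up to logarithms when the means form $k$ clusters. They also considered unknown covariance matrices $I_d\preceq\Sigma_i\preceq\sigma^2I_d$. There their bound \cite[Theorem C.4]{SG} contains the additional term
\begin{equation}\label{floor}
C_d\,\sigma^2(1-\sigma^{-2})^2,
\end{equation}
which does not decrease with $n$. They showed that their estimator incurs such an error even for one cluster with spherical noise. This leaves open whether any method can learn the oracle.

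The difficulty is that the marginal density no longer determines the posterior mean. The law $N(0,2I_d)$ may be pure noise, or it may be half noise and half signal. Such failures of identifiability are classical \cite{Tei}. One may hope that they disappear for the structured signals that motivate multivariate denoising, such as clusters and curves. Our results say when this is so.

\begin{enumerate}
\item \emph{The critical dimension of the signal is $d-1$.} For $d\ge2$, the oracle can be learned uniformly over signal sets with covering numbers at most $\omega(\rho)$ if and only if $\liminf_{\rho\to0}\rho^{d-1}\omega(\rho)=0$ (Theorem \ref{dim}).
\item \emph{Some knowledge of the shape of the noise is necessary.} For unknown covariance matrices and $\sigma^2\le2$, no estimator improves on the order of \eqref{floor}, even for three clusters with known centers (Theorem \ref{imp}).
\item \emph{The critical number of clusters is $d$.} In model \eqref{model} with $d\ge2$, the minimax risk over $k$ clusters is nearly parametric exactly when $k\le d$. It is polynomial for every $k$, and it is again nearly parametric if the clusters are separated (Theorems \ref{upper} and \ref{lower}).
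\end{enumerate}

Work on heteroscedastic empirical Bayes usually takes the variances as known \cite{XKB,SGS}, or uses replicates or variance estimates for each unit \cite{GK,ISSM,ZS}. Han, Shetty and Shkrob \cite{HSS} need neither and treat a common mean, which is the case $k=1$. Deconvolution with an unknown noise law has been studied when that law is shared by all observations \cite{SVB,GLL}. Shen \cite{Shen} studies the estimation of a noise level from a single sample, whereas in our fixed dimension no individual $t_i$ can be estimated consistently. Finite mixtures with nonparametric components are known to be identifiable under certain symmetry \cite{HWH} or independence \cite{HZ} assumptions. For a common variance, the rates for the mixing measure of a $k$-component mixture were found in \cite{HK,WY}. We know of no earlier consistency theorem or rate for the oracle in model \eqref{model} with several unknown centers.

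Our main tool is an inequality that bounds the distance between two posterior means by the Hellinger distance between the marginal densities. The known inequalities of this kind \cite{JZ,SG,CW} start from Tweedie's formula, and hold with a linear dependence up to logarithms. Ours rests on the rotational symmetry of each cluster about its own center, and a fractional power is unavoidable in it.

Section \ref{cons} defines the estimators and characterizes consistency. Section \ref{clus} gives the rates for clusters. Section \ref{ideas} describes the arguments and states the main intermediate results. All proofs are in Appendices \ref{pfcons}--\ref{aux}.

\section{Consistent Estimation of the Oracle}\label{cons}

Let $\ell_n(\mu):=\sum_i\log f_\mu(X_i)$, and consider the convex set of approximate maximizers
\[
\As_n:=\Big\{\mu\in\Ps:\ \ell_n(\mu)\ge\max_{\Ps}\ell_n-(\log n)^{d+2}\Big\}.
\]
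All members of $\As_n$ fit the data well, but their posterior means can be very different. Given a closed class $\Cs\subseteq\Ps$, choose $\hat\mu\in\As_n\cap\Cs$ in any measurable way, and choose it arbitrarily in $\Cs$ if the intersection is empty. We call $\tilde\theta_i:=T_{\hat\mu}(X_i)$ a \emph{likelihood estimator over $\Cs$}. Maximum likelihood over $\Cs$ is an example.

Let $N(\rho,S)$ be the least number of closed balls of radius $\rho$ that cover $S$. For any function $\omega:(0,\infty)\to[1,\infty)$, put
\[
\Cs_\omega:=\{\mu\in\Ps:\ N(\rho,S(\mu))\le\omega(\rho)\text{ for all }\rho>0\}.
\]

\begin{theorem}\label{dim}
Let $d\ge2$. If
\begin{equation}\label{crit}
\liminf_{\rho\to0}\rho^{d-1}\omega(\rho)=0,
\end{equation}
then every likelihood estimator over $\Cs_\omega$ satisfies $\Rr_n(\tilde\theta,\hat\theta^*)\to0$, uniformly over $\bar\mu_n\in\Cs_\omega$. If \eqref{crit} fails, then $\liminf_n\Rs_n(\Cs_\omega)>0$.
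\end{theorem}

For example, the oracle can be learned when the means lie on a bounded number of unknown curves of bounded length in $\R^3$. Nothing is assumed about the smoothness of the curves or the distribution of the means along them. The same statement is false for curves in $\R^2$.

The obstruction is a sphere together with its center. On the line this set has only three points, which explains the second part of the next result.

\begin{theorem}\label{imp}
Let $d\ge1$ and $0<\varepsilon\le\min(1,R,\sqrt{\sigma^2-1})$. In each of the following models, the minimax value of $\Rr_n$ is at least $c_d\varepsilon^4-C_d/n$, where $c_d,C_d>0$ depend only on $d$.
\begin{enumerate}
\item Model \eqref{model} with $|\theta_i|\in\{0,\varepsilon\}$ for all $i$.
\item The model $X_i\sim N(\theta_i,\Sigma_i)$ with unknown $I_d\preceq\Sigma_i\preceq\sigma^2I_d$ and $\theta_i\in\{-\varepsilon e_1,0,\varepsilon e_1\}$. Here $e_1$ is the first coordinate vector and $\hat\theta^*$ is again the best separable estimator.
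\end{enumerate}
\end{theorem}

Suppose $\sigma^2\le2$ and $R\ge1$, and take $\varepsilon^2=\sigma^2-1$. As $n\to\infty$, the lower bound is then of order $(\sigma^2-1)^2$, which matches \eqref{floor}. So in the general covariance model of \cite{SG} with a fixed $k\ge3$, the ordinary NPMLE is asymptotically minimax up to a constant factor, although it is inconsistent.

\section{Application to Clustered Means}\label{clus}

Let $\Ks_k$ be the class of $\mu\in\Ps$ with at most $k$ centers. Each cluster carries its own arbitrary distribution of variances, so this class is infinite dimensional. By Carath\'eodory's theorem, $\As_n$ contains finitely supported measures. Let $\hat\mu$ be a member of $\As_n$ with the fewest centers, and put
\begin{equation}\label{sparse}
\hat\theta_i:=T_{\hat\mu}(X_i).
\end{equation}
Choosing the simplest member of a confidence set is an old device; see \cite{Don}.

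\begin{theorem}\label{upper}
Let $d\ge2$ and $\eta>0$, and suppose that $\theta_1,\dots,\theta_n$ take at most $k$ distinct values. Then the estimator \eqref{sparse} satisfies
\[
\Rr_n(\hat\theta,\hat\theta^*)\le
\begin{cases}
C\,n^{-1+\eta}&\text{if }k\le d,\\
C\,n^{-\frac{2}{2k-d+1}+\eta}&\text{if }k>d,
\end{cases}
\]
where $C$ depends only on $d,R,\sigma,k,\eta$. Suppose in addition that the distinct values are at distance at least $\Delta>0$ from each other, and that each is taken at least $\Delta n$ times. Then $\Rr_n(\hat\theta,\hat\theta^*)\le Cn^{-1+\eta}$ for every $k$, with $C$ depending also on $\Delta$.
\end{theorem}

The estimator uses neither $k$ nor $\Delta$. If $\Delta$ is known, the proof shows that the condition on the cluster sizes can be dropped by using a likelihood estimator over the measures with $\Delta$-separated centers.

The deterioration for $k>d$ cannot be avoided. Let $\Ks_k^0\subseteq\Ks_k$ consist of the measures with at most $k-1$ nonzero centers. This describes a null group at the origin and $k-1$ groups of signals.

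\begin{theorem}\label{lower}
Let $k>d\ge1$. There is $c>0$ such that, for all large $n$,
\[
\Rs_n(\Ks_k)\ge c\,n^{-\min(2/3,\ 2d/k)}.
\]
If $d=2$ and $k\ge4$, then also $\Rs_n(\Ks_k)\ge\Rs_n(\Ks_k^0)\ge c\,n^{-1/(k-1)}$.
\end{theorem}

\begin{corollary}\label{cor}
For $d\ge2$, we have $\Rs_n(\Ks_k)=n^{-1+o(1)}$ if and only if $k\le d$. For $d=2$ and $k\ge4$,
\[
\Rs_n(\Ks_k^0)=n^{-\frac1{k-1}+o(1)}\qquad\text{and}\qquad
c\,n^{-\frac1{k-1}}\le\Rs_n(\Ks_k)\le n^{-\frac1{k-1/2}+o(1)} .
\]
\end{corollary}

This is quite different from the case of known variances. There, nearby clusters slow down the estimation of the mixing measure \cite{HK} but leave the denoising rate nearly parametric \cite{SG}.

The case $k\le d$ of Theorem \ref{upper} holds because $d$ points lie in a hyperplane. In fact one redundant direction is enough, even if it is unknown and the means are otherwise arbitrary.

\begin{theorem}\label{hyper}
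Let $d\ge2$ and $\eta>0$. Let $\mathcal H$ be the class of $\mu\in\Ps$ whose centers lie in some affine hyperplane. Every likelihood estimator over $\mathcal H$ has risk at most $Cn^{-1+\eta}$ whenever $\bar\mu_n\in\mathcal H$, where $C$ depends only on $d,R,\sigma,\eta$.
\end{theorem}

Several things remain open. For $k>d\ge3$ we obtain the exponent only up to a factor depending on $d$. Our constants are not explicit, and we have not tried to replace $n^\eta$ by a power of $\log n$. Theorem \ref{dim} gives no rate, and Appendix \ref{pfclus} shows that no polynomial rate is possible there if $\omega(\rho)\to\infty$ as $\rho\to0$. Finally, the estimators involve non-convex constraints, and we make no claim about their computation.

\section{Proof Ideas}\label{ideas}

\subsection{Proof overview of the upper bounds}

For $\mu,\mu'\in\Ps$, write
\[
\hel^2(\mu,\mu'):=\int\big(\sqrt{f_\mu}-\sqrt{f_{\mu'}}\big)^2,\qquad
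D(\mu,\mu'):=\int|T_\mu-T_{\mu'}|^2f_\mu .
\]
The statistical part of the argument is a standard entropy calculation, as in \cite{Zha,JZ,SG}.

\begin{proposition}\label{stat}
There is $C$, depending only on $d,R,\sigma$, such that the following holds with probability at least $1-C/n$. We have $\bar\mu_n\in\As_n$, and every $\mu\in\As_n$ satisfies
\[
\hel^2(\bar\mu_n,\mu)\le\epsilon_n^2,\qquad
\frac1n\sum_{i=1}^n|T_\mu(X_i)-\hat\theta_i^*|^2\le2D(\bar\mu_n,\mu)+\epsilon_n^2,
\]
where $\epsilon_n^2:=C(\log n)^{d+2}/n$.
\end{proposition}

It remains to bound $D$ in terms of $\hel$. Let $\nu=\mu-\mu'$. On the sphere $|\xi|=r$, the Fourier transform of $f_\nu$ agrees with that of the measure
\begin{equation}\label{nur}
\nu_r(d\theta):=\int e^{-tr^2/2}\,\nu(d\theta,dt).
\end{equation}
So we observe the far field of the source $\nu_r$ for the Helmholtz equation at wavenumber $r$. Sources with zero far field are a classical subject in wave propagation \cite{BC}. They cannot be carried by a null set with connected complement, and this gives Theorem \ref{dim}.

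For rates we need the following inequality. Put $\alpha_s:=1$ for $s\le3$ and $\alpha_s:=2/(s-1)$ for $s>3$.

\begin{theorem}\label{stab}
Let $d\ge2$, $\eta>0$ and $\mu,\mu'\in\Ps$.
\begin{enumerate}
\item Suppose that the orthogonal projection of $S(\mu)\cup S(\mu')$ onto some two-dimensional subspace has at most $K$ points. Suppose also that each subset of this projection of diameter less than $\Delta$ has at most $s$ points. If $\eta<2\alpha_s$, then
\[
D(\mu,\mu')\le C\,\hel(\mu,\mu')^{2\alpha_s-\eta}.
\]
\item If $\mu,\mu'\in\mathcal H$ and $\eta<2$, then $D(\mu,\mu')\le C\,\hel(\mu,\mu')^{2-\eta}$.
\end{enumerate}
The constant $C$ depends only on $d,R,\sigma,\eta$ and, in the first part, on $K,s,\Delta$.
\end{theorem}

The angular derivative about a center annihilates the cluster at that center, whatever its distribution of variances. Such operators let us isolate groups of centers that are far from each other. Within a group of nearby centers, the angular Fourier modes of $f_\nu$ behave like the complex moments of a measure in the plane. We arrange the centers in a tree according to the scales of their distances, an idea used by Heinrich and Kahn \cite{HK} for finite mixtures on the line. We show that $s$ centers at scale $\rho$ can hide a discrepancy of size at most $\min(1,\hel\rho^{1-s})$. Its first-order effect on the posterior mean is visible in $f_\nu$, so only a fraction $\rho^2$ of it matters. Maximizing over $\rho$ gives $\hel^{\alpha_s}$.

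\subsection{Proof overview of the lower bounds}

Since $\nabla^2\phi_t=2\partial_t\phi_t$, where $\nabla^2$ is the Laplacian, a finite difference approximation of the Laplacian lets us exchange spread in the means for spread in the variances.

A \emph{stencil of order $m\ge3$} consists of finitely many distinct points $a_j\in\R^d$ and real polynomials $c_j$ with $c_j(0)\neq0$ such that
\begin{equation}\label{stencil}
\sum_jc_j(|\zeta|^2)\,e^{-a_j\cdot\zeta}=O(|\zeta|^m)\quad\text{as }\zeta\to0,
\qquad\text{and}\qquad\sum_jc_j(0)|a_j|^2\ne0 .
\end{equation}
Let $A_+$ and $A_-$ be the sets of points with $c_j(0)>0$ and $c_j(0)<0$.

\begin{lemma}\label{stlem}
Fix a stencil of order $m$. Suppose that, for all small $\varepsilon$, the class $\Cs$ contains every $\mu\in\Ps$ with $S(\mu)\subseteq\varepsilon A_+$ and every $\mu\in\Ps$ with $S(\mu)\subseteq\varepsilon A_-$. Then $\Rs_n(\Cs)\ge cn^{-2/m}$ for some $c>0$ and all large $n$.
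\end{lemma}

The two halves of the stencil produce densities that differ by $\varepsilon^m$ and posterior means that differ by $\varepsilon^2$. For a full sphere the expansion can be carried to infinite order, and the densities coincide. Convergence of that expansion uses a Gevrey function, as in Tychonoff's example of non-uniqueness for the heat equation \cite{Tyc}.

\appendix

\section{Proofs of Results in Section \ref{cons}}\label{pfcons}

In all proofs, $c$ and $C$ are positive constants that may depend on the fixed parameters of the statement and may change from line to line. We give $\Ps$ the weak topology, in which it is compact. By dominated convergence, $\hel$ and $D$ are continuous on $\Ps\times\Ps$.

\begin{lemma}\label{ident}
Let $d\ge2$ and $\mu,\mu'\in\Ps$. If $f_\mu=f_{\mu'}$, and $S:=S(\mu)\cup S(\mu')$ has zero $(d-1)$-dimensional Hausdorff measure, then $\mu=\mu'$.
\end{lemma}

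\begin{proof}
The radial projection of $S$ from any point $x\notin S$ is a null subset of the unit sphere. Hence some ray from $x$ misses $S$. As $S$ is bounded and $d\ge2$, the complement of $S$ is connected.

Let $\nu=\mu-\mu'$ and fix $r>0$. The Fourier transform $\hat\nu_r$ of \eqref{nur} is entire and vanishes on the real sphere $|\xi|=r$. This sphere is a maximal totally real submanifold of the connected complex manifold $\{\zeta\in\mathbb C^d:\zeta\cdot\zeta=r^2\}$, so $\hat\nu_r$ vanishes on that whole manifold. The gradient of $\zeta\cdot\zeta$ does not vanish there, and therefore $\hat\nu_r(\zeta)/(r^2-\zeta\cdot\zeta)$ is entire.

We use the following division theorem \cite[Theorem 7.3.2]{Hor}. If $v$ is a compactly supported distribution, $P$ is a nonzero polynomial and $\hat v/P$ is entire, then $P(-i\nabla)\psi=v$ has a compactly supported solution. Thus $\nu_r=(\nabla^2+r^2)\psi$ with $\psi$ compactly supported. Convolving with a locally integrable fundamental solution shows that $\psi\in L^1$.

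Off $S$, the function $\psi$ solves the homogeneous Helmholtz equation, so it is real analytic. It vanishes near infinity, and hence on the whole complement of $S$. Since $S$ has zero Lebesgue measure, $\psi=0$ and $\nu_r=0$. This holds for all $r>0$, so uniqueness of the Laplace transform in $t$ gives $\nu=0$.
\end{proof}

\subsection{Proof of Theorem \ref{imp}}

Let $h_0$ be the probability density proportional to $\exp(-s^{-2}(1-s)^{-2})$ on $(0,1)$. It belongs to the Gevrey class of order $3/2$, that is, $\|h_0^{(j)}\|_\infty\le C^{j+1}(j!)^{3/2}$. Let $U$ be the uniform probability measure on $\{|\theta|=\varepsilon\}$. Expanding the cosine shows that its Fourier transform is $\sum_jb_j(-\varepsilon^2|\xi|^2)^j$, where $0<b_j\le1/(2j)!$. The series $\tilde h_0:=\sum_jb_j(-2)^jh_0^{(j)}$ therefore converges uniformly. Put
\[
h(t):=\varepsilon^{-2}h_0\big((t-1)/\varepsilon^2\big),\qquad
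\tilde h(t):=\varepsilon^{-2}\tilde h_0\big((t-1)/\varepsilon^2\big).
\]
Termwise integration by parts gives
\[
\int e^{-t|\xi|^2/2}\,\tilde h(t)\,dt=\sum_jb_j(-\varepsilon^2|\xi|^2)^j\int e^{-t|\xi|^2/2}\,h(t)\,dt .
\]
Hence $\nu:=U\otimes h-\delta_0\otimes\tilde h$ satisfies $f_\nu=0$. In particular it has total mass zero.

Let $\lambda:=\frac12(U+\delta_0)\otimes\mathrm{Unif}[1,1+\varepsilon^2]$. For a small $c_0>0$ depending only on $d$, both $\mu_0:=\lambda+c_0\nu$ and $\mu_1:=\lambda-c_0\nu$ are probability measures, and $f_{\mu_0}=f_{\mu_1}\le1$. By the symmetry of $U$, for $|x|\le1$,
\[
x\cdot q_\nu(x)=\iint\phi_t(x)\,e^{-\varepsilon^2/2t}\,(x\cdot\theta)\sinh\Big(\frac{x\cdot\theta}t\Big)\,U(d\theta)\,h(t)\,dt\ \ge\ c_d\,\varepsilon^2|x|^2 .
\]
So $\int_{|x|\le1}|T_{\mu_0}-T_{\mu_1}|^2\ge c_d\varepsilon^4$. The first assertion now follows from Lemma \ref{two}. Its constants depend only on $d$ here, because $|\theta|\le1$ and $t\le2$.

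For the second assertion, take $\Sigma_i=\mathrm{diag}(t_i,1,\dots,1)$. The last $d-1$ coordinates of the data are then independent noise, and the first coordinate of the oracle is the univariate oracle. So the first assertion with $d=1$ applies. \qed

\subsection{Proof of Theorem \ref{dim}}

The class $\Cs_\omega$ is closed. Indeed, along a convergent sequence of measures and for a fixed $\rho$, the centers of the covering balls converge along a subsequence, and the limiting balls cover the centers of the limit.

Under \eqref{crit}, $S(\mu)$ has zero $(d-1)$-dimensional Hausdorff measure for every $\mu\in\Cs_\omega$. Lemma \ref{ident} and compactness give
\[
\sup\{D(\mu,\mu'):\ \mu,\mu'\in\Cs_\omega,\ \hel(\mu,\mu')\le\delta\}\to0\qquad\text{as }\delta\to0 .
\]
Since the loss is at most $4R^2$, Proposition \ref{stat} gives uniform consistency.

If \eqref{crit} fails, then $\omega(\rho)\ge c\rho^{1-d}$ for small $\rho$. The set $\{\theta:|\theta|\in\{0,\varepsilon\}\}$ has covering number one for $\rho\ge\varepsilon$, and at most $C_d(\varepsilon/\rho)^{d-1}$ for $\rho<\varepsilon$. For a small fixed $\varepsilon$, every measure with centers in this set therefore belongs to $\Cs_\omega$. Apply Theorem \ref{imp}. \qed

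\section{Proofs of Results in Section \ref{clus}}\label{pfclus}

\subsection{Proofs of Theorems \ref{upper} and \ref{hyper}}

We work on the event of Proposition \ref{stat}, whose complement contributes $O(1/n)$ to the risk. Theorem \ref{hyper} is then immediate from the second part of Theorem \ref{stab}.

For the estimator \eqref{sparse}, the inclusion $\bar\mu_n\in\As_n$ implies that $\hat\mu$ has no more centers than $\bar\mu_n$. If $k\le d$, both measures belong to $\mathcal H$, and the same argument applies.

Let $k>d$. The set $S(\hat\mu)\cup S(\bar\mu_n)$ is contained in a set of $2k$ points. Choose a two-dimensional subspace orthogonal to the affine span of $d-1$ of them. The projection onto it has at most $2k-d+2$ points. The first part of Theorem \ref{stab} with $K=s=2k-d+2$ gives the claim.

For the last assertion, note that the measures in $\Ks_k$ whose centers are $\Delta$-separated and have masses at least $\Delta$ form a compact set. By Lemma \ref{ident} and compactness, there is $\delta_0>0$ with the following property. If $\mu$ is such a measure, $\mu'\in\Ks_k$ and $\hel(\mu,\mu')\le\delta_0$, then $\mu'$ has a center within $\Delta/4$ of each center of $\mu$. For large $n$, it follows that $\hat\mu$ has exactly one center near each true center and no others. Its centers are thus $\Delta/2$-separated.

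Every subset of $S(\hat\mu)\cup S(\bar\mu_n)$ of diameter less than $\Delta/2$ now has at most two points. For a small $c=c(k,d)$, the projection onto a uniformly random plane retains, with positive probability, at least a fraction $c$ of every pairwise distance. Apply Theorem \ref{stab} to such a plane, with $s=2$ and with $c\Delta/2$ in place of $\Delta$. \qed

\subsection{Proof of Theorem \ref{lower}}

We apply Lemma \ref{stlem} to three stencils.

\emph{The simplex.} Take the $d+1$ vertices of a regular simplex whose uniform distribution has mean zero and covariance $I_d$. Give each the weight $1/(d+1)$, and give the origin the weight $c(y)=-1-y/2$. This stencil has order $3$, which gives $n^{-2/3}$ for $k\ge d+1$.

\emph{The star.} Suppose $2d/k<2/3$, and let $J:=2\lfloor(k-1)/(2d)\rfloor\ge2$. The central difference weights for a second derivative are
\[
w_0=-2\sum_{j=1}^Jj^{-2},\qquad w_{\pm j}=\frac{2(-1)^{j+1}(J!)^2}{j^2(J-j)!\,(J+j)!}\quad(1\le j\le J).
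\]
They satisfy $\sum_{|j|\le J}w_je^{-jz}=z^2+O(z^{2J+2})$. Put the weight $w_j$ at the point $j\neq0$ of each coordinate axis, and the weight $dw_0-y$ at the origin. This stencil has order $2J+2$, and the second sum in \eqref{stencil} equals $2d$. Moreover $|A_+|=dJ$ and $|A_-|=dJ+1\le k$. The resulting bound is $n^{-1/(J+1)}$, and $J+1\ge k/(2d)$.

If $\omega(\rho)\to\infty$ as $\rho\to0$, then Lemma \ref{stlem} applies to $\Cs_\omega$ with every star. This proves the remark at the end of Section \ref{clus}.

\emph{Two polygons.} Let $d=2$ and $p:=k-1\ge3$. Write $\varphi$ for the polar angle of $\zeta$ and $\mathcal I_l$ for the modified Bessel functions. The average of $e^{-a\cdot\zeta}$ over the points $a=re^{2\pi ij/p}$, $j=1,\dots,p$, is
\[
\mathcal I_0(r|\zeta|)+2(-1)^p\,\mathcal I_p(r|\zeta|)\cos p\varphi+O(|\zeta|^{2p}).
\]
Let $F_r(y):=y^{-p/2}\mathcal I_p(r\sqrt y)$. This is a power series in $y$, and $F_2(0)=2^pF_1(0)>0$. Spread the weight $F_2(y)$ evenly over the polygon of radius $1$, and the weight $-F_1(y)$ evenly over the polygon of radius $2$. Give the origin the weight
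\[
F_1(y)\,\mathcal I_0(2\sqrt y)-F_2(y)\,\mathcal I_0(\sqrt y),
\]
which is negative at $y=0$. The radial terms cancel, and so do the terms in $\cos p\varphi$. Truncating the series at degree $p$ gives a stencil of order $2p$. The second sum in \eqref{stencil} is $(2^p-4)F_1(0)\ne0$. Each of $A_+$ and $A_-$ has $k-1$ nonzero points, so $\Rs_n(\Ks_k^0)\ge cn^{-1/p}$. \qed

\subsection{Proof of Corollary \ref{cor}}

If all $t_i=1$ and all $\theta_i=\theta$, the oracle equals $\theta$. Hence $\Rs_n(\Ks_k)\ge c/n$ for every $k$. Two members of $\Ks_k^0$ have at most $2k-1$ centers in total. Proposition \ref{stat} and Theorem \ref{stab} with $s=2k-1$ therefore give $\Rs_n(\Ks_k^0)\le n^{-1/(k-1)+o(1)}$. The rest follows from Theorems \ref{upper} and \ref{lower}. \qed

\section{Bounding the Oracle Discrepancy by the Hellinger Distance}\label{pfstab}

We prove Theorem \ref{stab}. Let $\alpha=\alpha_s$ in the first part and $\alpha=1$ in the second.

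If the theorem fails, there are pairs $(\mu_r,\mu_r')$ satisfying its hypotheses with $D>r\,\hel^{2\alpha-\eta}$, for $r=1,2,\dots$. Define $\delta_r>0$ by $D(\mu_r,\mu'_r)=r\delta_r^{2\alpha-\eta}$. Then $\hel(\mu_r,\mu_r')\le\delta_r$, and $\delta_r\to0$ because $D\le4R^2$. We obtain a contradiction by showing that, along a subsequence,
\begin{equation}\label{goal}
D(\mu_r,\mu_r')\le\delta_r^{2\alpha-o(1)}.
\end{equation}
From now on all objects are sequences indexed by $r$, and we omit the index. Constants do not depend on $r$. Put $\nu:=\mu-\mu'$.

\subsection{Orders of magnitude}

Define the radial weight $w(x):=\int\phi_t(x)\,d(\mu+\mu')(\theta,t)$. It decreases in $|x|$ and satisfies
\[
w(x)\le Ce^{-|x|^2/2\sigma^2},\qquad|\nabla^\beta w(x)|\le C_\beta(1+|x|)^{|\beta|}w(x)
\]
for every multi-index $\beta$. Moreover, $w(x-a)/w(x)$ for bounded $a$, and $(f_\mu+f_{\mu'})(x)/w(x)$, lie between $e^{-C(1+|x|)}$ and $e^{C(1+|x|)}$.

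Call a sequence $v$ of smooth complex functions \emph{tame} if there is $A$ such that, for every $\beta$,
\[
|\nabla^\beta v(x)|\le C_\beta\,\delta^{-A}e^{C_\beta|x|}\,w(x).
\]
Its \emph{order} is
\[
\ord v:=\liminf_{r\to\infty}\frac{\log\|v/\sqrt w\|_\infty}{\log\delta}\in(-\infty,\infty].
\]
Thus $\ord v\ge\gamma$ means $|v|\le\delta^{\gamma-o(1)}\sqrt w$. The order of a finite sum is at least the least order of its terms. Multiplication by scalars of modulus at most $\delta^{\gamma-o(1)}$ adds at least $\gamma$ to the order.

Write $x=(z,x'')$ with $z=x_1+ix_2=\rho e^{i\varphi}$ and $x''\in\R^{d-2}$. Let $\partial$ and $\bar\partial$ be the derivatives in $z$ and $\bar z$. Let $P_l$ be the projection onto the angular mode $e^{il\varphi}$. Then $\partial$ lowers the mode by one and $\bar\partial$ raises it by one. Finally, put $\tau_av:=v(\cdot-a)$.

\begin{lemma}\label{calc}
Let $v$ be tame.
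\begin{enumerate}
\item[(a)] Its order is unchanged if $v$ is multiplied by $e^{C|x|}$, if the supremum norm is replaced by the $L^2$ norm, or both.
\item[(b)] Differentiation, multiplication by a coordinate, orthogonal changes of variables, the projections $P_l$ and bounded translations preserve tameness and do not lower the order. If $|a|\le\delta^{\gamma-o(1)}$ with $\gamma>0$, then $\tau_av$ differs from its Taylor polynomial in $a$ of degree $J-1$ by a term of order at least $\ord v+J\gamma$.
\item[(c)] $\ord v=\ord(\partial v/\partial x_j)$ for each $j$.
\item[(d)] If $v=P_lv$, then $\ord v=\ord\partial v=\ord\bar\partial v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=v/\sqrt w$. Each derivative of $G$ is bounded by $C_\beta\delta^{-A}e^{-c|x|^2}$. Consider the ball of radius $M\sqrt{\log(1/\delta)}$. Its volume, and the maximum of $e^{C|x|}$ on it, are $\delta^{-o(1)}$. Its complement contributes an arbitrarily high power of $\delta$ to either norm when $M$ is large. So the factor $e^{C|x|}$ has no effect, and a bound in the supremum norm gives the same bound in $L^2$. Conversely, Sobolev embedding and interpolation give
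\[
\|\nabla^\beta G\|_\infty\le C\|G\|_2^{1-\kappa}\|G\|_{H^p}^{\kappa}\le C\|G\|_2^{1-\kappa}\delta^{-A\kappa}
\]
for every $\kappa\in(0,1)$, provided $p$ is large. Letting $\kappa\to0$ proves (a) and the claim about derivatives. The rest of (b) follows from (a) and the properties of $w$. The bound for translations is uniform over bounded $a$, so it applies to the Taylor remainder.

Only lower bounds for $\ord v$ remain. For (c), let $\gamma<\ord(\partial v/\partial x_j)$. By (a), eventually $|\partial v/\partial x_j|\le\delta^\gamma e^{-|x|}\sqrt w$. Integrate from $x$ to infinity in the direction in which $|x_j|$ increases. Since $w$ decreases along this ray, $|v|\le\delta^\gamma\sqrt w$.

For (d), write $v=e^{il\varphi}V(\rho,x'')$. Then
\[
2|\partial v|=\big|\rho^{-l}\partial_\rho(\rho^lV)\big|,\qquad
2|\bar\partial v|=\big|\rho^{l}\partial_\rho(\rho^{-l}V)\big|.
\]
Integrating in $\rho$ in the same way gives the required bound for $\rho\ge1$. For $\rho<1$, apply the Cauchy--Pompeiu formula to $v$ or $\bar v$ on the disc $|z|\le2$. On this disc $w(z,x'')$ is comparable to $w(0,x'')$.
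\end{proof}

For a signed measure $\lambda$, put $g_\lambda(x):=\int t\,\phi_t(x-\theta)\,d\lambda(\theta,t)$. Differentiation gives
\begin{equation}\label{tweedie}
q_\lambda(x)=xf_\lambda(x)+\nabla g_\lambda(x).
\end{equation}
Every $\lambda$ below has bounded centers, and the $t$-marginal of $|\lambda|$ is at most a constant times that of $\mu+\mu'$. Then $f_\lambda$, $g_\lambda$ and the coordinates $q_{\lambda,j}$ are tame and have nonnegative order. By \eqref{tweedie} and Lemma \ref{calc}(c),
\begin{equation}\label{one}
\ord g_\lambda\ge\min(\ord f_\lambda,\ \ord q_{\lambda,j})\qquad\text{for each }j.
\end{equation}

Since $\int f_\nu^2/(f_\mu+f_{\mu'})\le2\delta^2$, splitting the integral as in the proof of Lemma \ref{calc}(a) gives
\begin{equation}\label{ford}
\ord f_\nu\ge1.
\end{equation}
Next, $q_\nu=(T_\mu-T_{\mu'})f_\mu+T_{\mu'}f_\nu=(T_\mu-T_{\mu'})f_{\mu'}+T_\mu f_\nu$. Hence
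\[
D(\mu,\mu')\le\int\frac{(|q_\nu|+R|f_\nu|)^2}{\max(f_\mu,f_{\mu'})}\le C\int e^{C|x|}\,\frac{|q_\nu|^2+f_\nu^2}{w}.
\]
By \eqref{tweedie}, \eqref{ford} and Lemma \ref{calc}, the bound \eqref{goal} will follow from
\begin{equation}\label{goal2}
\ord g_\nu\ge\alpha .
\end{equation}

\subsection{Separating distant centers}

\begin{lemma}\label{sep}
Let $b_1,\dots,b_p\in\mathbb C$ be bounded, with $|b_j-b_{j'}|=\delta^{o(1)}$ for $j\ne j'$. Let $v_1,\dots,v_p$ be tame and contain only the modes $|l|\le J$, for a fixed $J$. If $\ord\sum_j\tau_{b_j}v_j\ge1$, then $\ord v_j\ge1$ for every $j$.
\end{lemma}

\begin{proof}
We use induction on $p$, simultaneously for all $J$. The case $p=1$ is Lemma \ref{calc}(b). Let
\[
\Omega_b:=(z-b)\partial-(\bar z-\bar b)\bar\partial,\qquad\Pi(y):=\prod_{|l|\le J}(y-l).
\]
The operator $\Omega_0$ multiplies mode $l$ by $l$, so $\Pi(\Omega_{b_1})$ annihilates $\tau_{b_1}v_1$. For $j\ge2$ it maps $\tau_{b_j}v_j$ to $\tau_{b_j}v_j'$, where
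\[
v_j':=\Pi\big(\Omega_0+e_j\partial-\bar e_j\bar\partial\big)v_j,\qquad e_j:=b_j-b_1 .
\]
Each $v_j'$ has finitely many modes, and $\Pi(\Omega_{b_1})$ does not lower the order. The induction hypothesis gives $\ord v_j'\ge1$.

Now $P_{l+2J+1}v_j'$ equals $(-\bar e_j\bar\partial)^{2J+1}P_lv_j$ plus a bounded linear combination of derivatives of the functions $P_{l'}v_j$ with $l'>l$. Since $|e_j|=\delta^{o(1)}$, Lemma \ref{calc}(d) gives $\ord P_lv_j\ge1$ successively for $l=J,J-1,\dots,-J$. This proves the claim for $j\ge2$, and the claim for $j=1$ follows by subtraction.
\end{proof}

\subsection{Proof of the first part of Theorem \ref{stab}}

After a rotation, the given subspace is the $z$-plane. Let $a_j\in\mathbb C$ be the distinct projections of the centers. Collecting the centers above each $a_j$, we can write
\begin{equation}\label{dec}
f_\nu=\sum_j\tau_{a_j}u_j,\qquad q_{\nu,1}+iq_{\nu,2}=\sum_ja_j\,\tau_{a_j}u_j .
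\end{equation}
Here each $u_j$ is real and tame, $u_j=P_0u_j$, and $\ord u_j\ge0$.

\medskip\noindent\textbf{Step 1: the tree of scales.}
Pass to a subsequence along which the number of points is constant and the limits
\[
\gamma_{jj'}:=\lim\frac{\log|a_j-a_{j'}|}{\log\delta}\in[0,\infty]
\]
exist. Merging points with $\gamma_{jj'}=\infty$ changes the sums in \eqref{dec} by terms of infinite order. So we may assume that $\gamma_{jj'}<\infty$ for $j\neq j'$. The triangle inequality gives $\gamma_{jj''}\ge\min(\gamma_{jj'},\gamma_{j'j''})$.

The \emph{top groups} are the classes of the equivalence relation $\gamma_{jj'}>0$. Their diameters tend to zero, so each has at most $s$ elements. A group $B$ with $|B|\ge2$ has \emph{scale} $\gamma_B:=\min\{\gamma_{jj'}:j\ne j'\in B\}\in(0,\infty)$. Its \emph{children} are the classes within $B$ of the relation $\gamma_{jj'}>\gamma_B$, and they are again called groups. A singleton has scale $\infty$.

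For each group $B$, choose a base point $b_B$ among its points and put
\[
V_B:=\sum_{j\in B}\tau_{a_j-b_B}u_j,\qquad W_B:=\sum_{j\in B}(a_j-b_B)\,\tau_{a_j-b_B}u_j .
\]
A Taylor polynomial of $\tau_au_j$ of degree below $J$ has only modes $|l|<J$. By Lemma \ref{calc}(b),
\begin{equation}\label{finite}
\ord\Big(v-\sum_{|l|<J}P_lv\Big)\ge J\gamma_B\qquad\text{for }v\in\{V_B,W_B\}\text{ and }J\ge1 .
\end{equation}
So we can truncate each $V_B$ to finitely many modes, with an error of order at least one. Then \eqref{ford} and Lemma \ref{sep} give
\begin{equation}\label{top}
\ord V_B\ge1\qquad\text{for every top group }B.
\end{equation}

For finite $\gamma\in(0,\gamma_B]$, define
\[
\nn_B(\gamma):=\inf_{l\ge0}\big(\ord P_lV_B-l\gamma\big).
\]
By \eqref{finite}, $\nn_B(\gamma)\ge0$. Since $V_B$ is real, the modes $l$ and $-l$ have the same order.

\medskip\noindent\textbf{Step 2: from the children to the parent.}
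Let $B$ have children $B_1,\dots,B_h$, and put
\[
\gamma:=\gamma_B,\qquad e_j:=b_{B_j}-b_B,\qquad\nn:=\min_j\nn_{B_j}(\gamma).
\]
We have $V_B=\sum_j\tau_{e_j}V_{B_j}$ and $|e_j|\le\delta^{\gamma-o(1)}$. Fix $l\ge0$. Up to a remainder of arbitrarily high order, Taylor's formula writes $P_{-l}V_B$ as a finite sum of terms
\[
\frac{(-e_j)^p(-\bar e_j)^{p'}}{p!\,p'!}\,\partial^p\bar\partial^{p'}P_{-l+p-p'}V_{B_j}.
\]
Such a term has order at least $\nn+(p+p'+|l-p+p'|)\gamma$. The coefficient of $\gamma$ equals $l$ if $p'=0$ and $p\le l$, and is at least $l+2$ otherwise. Hence $\nn_B(\gamma)\ge\nn$, and
\begin{equation}\label{transl}
P_{-l}V_B=\sum_j\sum_{p=0}^l\frac{(-e_j)^p}{p!}\,\partial^pP_{-(l-p)}V_{B_j}+\big(\text{order at least }\nn+(l+2)\gamma\big).
\end{equation}

\medskip\noindent\textbf{Step 3: only the first $|B|$ modes matter.}
We prove the following by induction from the singletons upwards.
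\begin{enumerate}
\item[(i)] For finite $\gamma'\in(0,\gamma_B]$, the infimum defining $\nn_B(\gamma')$ is attained at some $l<|B|$. The terms with $l\ge|B|$ are at least $\nn_B(\gamma')+\gamma_B-\gamma'$.
\item[(ii)] If $|B|\ge2$, then $\nn_B(\gamma_B)=\min_j\nn_{B_j}(\gamma_B)$.
\end{enumerate}
For a singleton, (i) holds because $V_B=P_0V_B$.

Let $|B|\ge2$, with the notation of Step 2. If $\nn=\infty$, both claims follow from $\nn_B(\gamma)\ge\nn$. Suppose that $\nn<\infty$. For any group $B'$ and $0\le l\le K$, put
\[
Y_l(B'):=(-1)^l\,l!\,\delta^{-l\gamma}\,\partial^{K-l}P_{-l}V_{B'} .
\]
By Lemma \ref{calc}(d), $\ord Y_l(B')=\ord P_lV_{B'}-l\gamma$. Let $y_j:=\delta^{-\gamma}e_j$. Then $|y_j|\le\delta^{-o(1)}$, and $|y_j-y_{j'}|=\delta^{o(1)}$ for $j\ne j'$. From \eqref{transl},
\begin{equation}\label{vand}
Y_l(B)=\sum_{j=1}^h\ \sum_{m=0}^{|B_j|-1}\binom lm y_j^{\,l-m}\,Y_m(B_j)+\big(\text{order greater than }\nn\big),\qquad0\le l<|B|.
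\end{equation}
Terms with $m>l$ are zero. The terms with $m\ge|B_j|$ have been put in the remainder, using (i) for $B_j$ and $\gamma_{B_j}>\gamma$.

The matrix in \eqref{vand} is a square confluent Vandermonde matrix. Its determinant has modulus $\prod_{j<j'}|y_j-y_{j'}|^{|B_j||B_{j'}|}$, so the entries of its inverse have modulus at most $\delta^{-o(1)}$. If all $Y_l(B)$ with $l<|B|$ had order greater than $\nn$, then so would all $Y_m(B_j)$ with $m<|B_j|$. By (i) for the children, this contradicts the definition of $\nn$. Hence $\ord Y_{l_0}(B)=\nn$ for some $l_0<|B|$.

This proves (ii), and also (i) at $\gamma'=\gamma$. Lowering $\gamma$ to $\gamma'$ increases the $l$th term of the infimum by $l(\gamma-\gamma')$. Comparing $l\ge|B|$ with $l_0$ gives (i) in general.

We deduce that
\begin{equation}\label{nbound}
\nn_B(\gamma_B)\ge\max\big(0,\ 1-(s-1)\gamma_B\big)\qquad\text{whenever }|B|\ge2 .
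\end{equation}
For a top group this follows from \eqref{top} and (i). It passes from $B$ to a child $B'$ with $|B'|\ge2$, because (i) and (ii) give
\[
\nn_{B'}(\gamma_{B'})\ge\nn_{B'}(\gamma_B)-(s-1)(\gamma_{B'}-\gamma_B)\ge\nn_B(\gamma_B)-(s-1)(\gamma_{B'}-\gamma_B).
\]

\medskip\noindent\textbf{Step 4: the numerator of the posterior mean.}
Put $E_B:=\partial W_B+P_{-1}V_B$. We claim that $\ord E_B\ge\alpha_s$ for every group. For singletons, $E_B=0$. Otherwise, in the notation of Step 2, we have $W_B=\sum_j\tau_{e_j}(W_{B_j}+e_jV_{B_j})$. Therefore
\[
\partial W_B=\sum_j\tau_{e_j}E_{B_j}-\sum_j\tau_{e_j}\big(P_{-1}V_{B_j}-e_j\partial V_{B_j}\big).
\]
By \eqref{finite} and the definition of $\nn$, we have $\ord V_{B_j}\ge\nn$ and $\ord(V_{B_j}-P_0V_{B_j})\ge\nn+\gamma$. In the last sum we may thus drop the translations and replace $\partial V_{B_j}$ by $\partial P_0V_{B_j}$, with an error of order at least $\nn+2\gamma$. By \eqref{transl} with $l=1$, the resulting sum equals $P_{-1}V_B$ within the same error. Hence
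\[
\ord\Big(E_B-\sum_j\tau_{e_j}E_{B_j}\Big)\ge\nn+2\gamma\ge\max\big(2\gamma,\ 1-(s-3)\gamma\big)\ge\alpha_s,
\]
where we used (ii) and \eqref{nbound}. The claim follows by induction.

For a top group, the claim and \eqref{top} give $\ord\partial W_B\ge\alpha_s$. Apply Lemma \ref{calc}(d) to each mode and use \eqref{finite}. This yields $\ord W_B\ge\alpha_s$. The second sum in \eqref{dec} is the sum of $\tau_{b_B}(W_B+b_BV_B)$ over the top groups, so $\ord q_{\nu,1}\ge\alpha_s$. Now \eqref{one} and \eqref{ford} give \eqref{goal2}. \qed

\subsection{Proof of the second part of Theorem \ref{stab}}

The means of $\theta$ under $\mu$ and $\mu'$ differ by $\int xf_\nu$, which is $O(\delta)$ by the Cauchy--Schwarz inequality. Translate each measure so that its mean is zero. This leaves $w$ unchanged. It changes $f_\nu$ and $g_\nu$ by a bounded translation and by terms of order at least one. To prove \eqref{goal2}, we may therefore assume that both hyperplanes contain the origin.

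After a rotation, the centers of $\mu$ have the form $(a,\theta'')$ and those of $\mu'$ have the form $(ae^{i\psi},\theta'')$, with $a\in\R$ and a common angle $|\psi|\le\pi/2$. Put
\[
\kappa:=|\sin\psi|,\qquad\phi^0(x):=\phi_t\big(x-(0,\theta'')\big),\qquad Q(x):=\int a^2\phi^0(x)\,d\mu' .
\]

We first use the positivity of $\mu$ and $\mu'$. We have $P_2f_\mu=e^{2i\varphi}L$ and $P_2f_{\mu'}=e^{2i(\varphi-\psi)}L'$, where
\[
L':=\int\phi^0\,e^{-a^2/2t}\,\mathcal I_2(\rho a/t)\,d\mu'
\]
and $L$ is the same integral with respect to $\mu$. Since $\mathcal I_2(y)\ge y^2/8$, we have $L\ge0$ and $L'\ge c\rho^2Q$. Also
\[
|P_2f_\nu|^2=(L-L')^2+4\kappa^2LL'\ge\kappa^2(L+L')^2 .
\]
Hence $\kappa Q\le C|P_2f_\nu|$ for $\rho\ge1$. For $\rho<1$, both $Q$ and $w$ are comparable to their values at $\rho=1$. By \eqref{ford}, it follows that $\ord(\kappa Q)\ge1$.

Let $\mu''$ be the image of $\mu'$ under $(ae^{i\psi},\theta'')\mapsto(a,\theta'')$. Let $\lambda$ be the image of the signed measure $a\,d\mu'$ under $(ae^{i\psi},\theta'')\mapsto(0,\theta'')$. Both maps leave $t$ fixed. Put $e:=(\cos\psi-1,\sin\psi,0,\dots,0)$, so that $|e|\le2\kappa$. By Taylor's formula,
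\[
\phi_t\big(x-(ae^{i\psi},\theta'')\big)-\phi_t\big(x-(a,\theta'')\big)=-a\,e\cdot\nabla\phi^0(x)+O\big(\kappa a^2e^{C|x|}\phi^0(x)\big).
\]
Integrating, we obtain, up to terms of order at least one,
\begin{equation}\label{rot}
f_{\mu'}-f_{\mu''}=-e\cdot\nabla f_\lambda,\qquad g_{\mu'}-g_{\mu''}=-e\cdot\nabla g_\lambda .
\end{equation}

The functions $f_\mu$, $f_{\mu''}$ and $f_\lambda$ are even in $x_2$. The odd part of $f_\nu$ is therefore $\sin\psi\,\partial f_\lambda/\partial x_2$, up to terms of order at least one. Lemma \ref{calc}(c) gives $\ord(\kappa f_\lambda)\ge1$. Since $q_{\lambda,2}=0$, inequality \eqref{one} gives $\ord(\kappa g_\lambda)\ge1$. So both differences in \eqref{rot} have order at least one.

Consequently $\ord f_{\mu-\mu''}\ge1$. As $q_{\mu-\mu'',2}=0$, a last use of \eqref{one} gives $\ord g_{\mu-\mu''}\ge1$. Together with \eqref{rot}, this proves \eqref{goal2}. \qed

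\section{Auxiliary Results}\label{aux}

\subsection{Proof of Proposition \ref{stat}}

We may assume that $n$ is large. Let $B$ be a centered ball of radius $C\sqrt{\log n}$ whose complement has probability at most $n^{-2}$ under $N(\theta,tI_d)$ for every $(\theta,t)\in\Theta$. On $B$ we have $|x-\theta|^2/2t\le C\log n$, and $f_\mu\ge n^{-C}$ for all $\mu\in\Ps$.

Expand the exponential to degree $O(\log n)$. This approximates the bounded functions $(f_\mu,q_\mu)$ on $B$, within any prescribed power of $1/n$, by members of a space of polynomials of dimension $O((\log n)^d)$. A volume argument then gives a set $\mathcal N\subseteq\Ps$ with $\log|\mathcal N|\le C(\log n)^{d+1}$ such that each $\mu\in\Ps$ has some $\mu'\in\mathcal N$ with
\begin{equation}\label{net}
|\log f_\mu-\log f_{\mu'}|+|T_\mu-T_{\mu'}|\le1/n\qquad\text{on }B.
\end{equation}

The average of the densities of the $X_i$ is $f_{\bar\mu_n}$. For fixed $\mu'$, the inequality between the geometric and arithmetic means gives
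\[
\E\,e^{(\ell_n(\mu')-\ell_n(\bar\mu_n))/2}\le\Big(\int\sqrt{f_{\mu'}f_{\bar\mu_n}}\Big)^n\le e^{-n\hel^2(\bar\mu_n,\mu')/2}.
\]
Let $\psi:=|T_{\mu'}-T_{\bar\mu_n}|^2/(4R^2)\in[0,1]$. Since $e^\psi\le1+2\psi$, we also have $\E e^{\sum_i\psi(X_i)}\le\exp(2n\int\psi f_{\bar\mu_n})$.

Apply Markov's inequality and a union bound over $\mathcal N$, and intersect with the event that all $X_i$ lie in $B$. With probability at least $1-3/n$, every $\mu\in\mathcal N$ satisfies
\begin{align*}
\ell_n(\mu)-\ell_n(\bar\mu_n)&\le-n\hel^2(\bar\mu_n,\mu)+C(\log n)^{d+1},\\
\sum_i|T_\mu(X_i)-\hat\theta_i^*|^2&\le2nD(\bar\mu_n,\mu)+C(\log n)^{d+1}.
\end{align*}
By \eqref{net}, each term changes by $O(1)$ when $\mu$ is replaced by its neighbor in $\mathcal N$. So both inequalities hold for all $\mu\in\Ps$. The first shows that $\bar\mu_n\in\As_n$ and gives the Hellinger bound on $\As_n$. \qed

\subsection{A two-point bound}

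\begin{lemma}\label{two}
Let $\mu_0,\mu_1\in\Ps$ satisfy $\hel^2(\mu_0,\mu_1)\le1/n$. Suppose that $\Cs$ contains the empirical measure of almost every sample of size $n$ from $\mu_0$ or from $\mu_1$. Then
\[
\Rs_n(\Cs)\ge c\int_{|x|\le1}|T_{\mu_0}-T_{\mu_1}|^2\,dx-\frac Cn,
\]
where $c$ and $C$ depend only on $d$ and on upper bounds for $|\theta|$ and $t$ under $\mu_0,\mu_1$. The bound also holds for randomized estimators.
\end{lemma}

\begin{proof}
For $b\in\{0,1\}$, draw the pairs $(\theta_i,t_i)$ independently from $\mu_b$, and write $\E_b$ for the joint expectation. For $|x|\le1$, all the kernels $\phi_t(x-\theta)$ lie in $[c,1]$. Hence
\[
|T_{\bar\mu_n}(x)-T_{\mu_b}(x)|\le C\big(|f_{\bar\mu_n-\mu_b}(x)|+|q_{\bar\mu_n-\mu_b}(x)|\big).
\]
Take $x=X_i$ and condition on $(\theta_i,t_i,X_i)$. Each function on the right is then $1/n$ times a sum of $n-1$ independent, bounded and centered terms, plus $O(1/n)$. Therefore
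\[
\E_b\big[1\{|X_i|\le1\}\,|\hat\theta_i^*-T_{\mu_b}(X_i)|^2\big]\le C/n .
\]
The two laws of $(X_j)_{j\ne i}$ have Hellinger affinity at least $1/2$, so the integral of the minimum of their densities is at least $1/8$. For any estimator,
\[
\sum_{b=0}^1\E_b\big[1\{|X_i|\le1\}\,|\tilde\theta_i-T_{\mu_b}(X_i)|^2\big]\ge\frac1{16}\int_{|x|\le1}|T_{\mu_0}-T_{\mu_1}|^2\min(f_{\mu_0},f_{\mu_1}).
\]
Combine the last two displays using $|u+v|^2\ge|u|^2/2-|v|^2$, and average over $i$.
\end{proof}

\subsection{Proof of Lemma \ref{stlem}}

We may truncate the $c_j$ at degree $m$. The terms of degree $0$, $1$ and $2$ in \eqref{stencil} give
\begin{equation}\label{mom}
\sum_jc_j(0)=0,\qquad\sum_jc_j(0)a_j=0,\qquad\sum_jc_j(0)a_ja_j^\top=\kappa I_d\quad\text{with }\kappa\ne0 .
\end{equation}
Normalize the weights so that the positive $c_j(0)$ sum to one.

Let $h$ be the probability density proportional to $((t-1)(\sigma^2-t))^{2m}$ on $[1,\sigma^2]$, and let $u:=\int\phi_t\,h(t)\,dt$. Put $h_j:=c_j(-2\varepsilon^2\,d/dt)\,h$. The heat equation and integration by parts give
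\[
\int\phi_t\,h_j(t)\,dt=c_j(\varepsilon^2\nabla^2)u,\qquad\int h_j=c_j(0).
\]
Define two signed measures of total mass one by
\[
\tilde\mu_0:=\sum_{a_j\in A_+}\delta_{\varepsilon a_j}\otimes h_j,\qquad
\tilde\mu_1:=-\sum_{a_j\in A_-}\delta_{\varepsilon a_j}\otimes h_j .
\]
On $[1+\varepsilon,\sigma^2-\varepsilon]$ we have $|h^{(l)}|\le C\varepsilon^{-l}h$. So for small $\varepsilon$, $h_j$ has the sign of $c_j(0)$ on this interval. Elsewhere $|h_j|\le C\varepsilon^{2m}$. Restricting to the interval and normalizing gives $\mu_0,\mu_1\in\Ps$, with centers in $\varepsilon A_+$ and $\varepsilon A_-$, such that $\mu_b$ is within $C\varepsilon^{2m}$ of $\tilde\mu_b$ in total variation.

We have
\[
f_{\tilde\mu_0}(x)-f_{\tilde\mu_1}(x)=\sum_jc_j(\varepsilon^2\nabla^2)\,u(x-\varepsilon a_j).
\]
By \eqref{stencil}, the Taylor coefficients of this expression in $\varepsilon$ vanish below degree $m$. Moreover $|\nabla^\beta u|\le C_\beta(1+|x|)^{|\beta|}u$. For $|x|\le\varepsilon^{-1/2}$, it follows that
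\[
|f_{\tilde\mu_0}-f_{\tilde\mu_1}|\le C\varepsilon^m(1+|x|)^{3m}u,\qquad f_{\tilde\mu_b}=\big(1+O(\varepsilon^{1/2})\big)u .
\]
On this region we use
\[
\big(\sqrt{f_{\mu_0}}-\sqrt{f_{\mu_1}}\big)^2\le3\Big(|f_{\mu_0}-f_{\tilde\mu_0}|+\frac{(f_{\tilde\mu_0}-f_{\tilde\mu_1})^2}{f_{\tilde\mu_0}}+|f_{\tilde\mu_1}-f_{\mu_1}|\Big).
\]
The complement of the region has mass $O(e^{-c/\varepsilon})$ under both densities. Hence $\hel^2(\mu_0,\mu_1)\le C_1\varepsilon^{2m}$ for a constant $C_1$.

For $|x|\le1$, \eqref{mom} gives
\[
q_{\mu_0}-q_{\mu_1}=\sum_j\varepsilon a_j\,c_j(\varepsilon^2\nabla^2)\,u(x-\varepsilon a_j)+O(\varepsilon^{2m})=-\kappa\varepsilon^2\nabla u+O(\varepsilon^3).
\]
Thus $T_{\mu_0}-T_{\mu_1}=-\kappa\varepsilon^2\nabla u/u+O(\varepsilon^3)$ on the unit ball, and $\nabla u$ vanishes only at the origin. Take $\varepsilon=(C_1n)^{-1/(2m)}$. Lemma \ref{two} gives $\Rs_n(\Cs)\ge cn^{-2/m}-C/n$, which proves the claim because $m\ge3$. \qed

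\end{document}
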